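# Square-Root Regret for Policy Gradient over Rankings, with Application to Cost-Aware Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether policy gradient can learn an optimal ordering. The learner keeps one score for each of $N$ items, samples a permutation from the Plackett–Luce distribution, observes one scalar reward, and takes a REINFORCE step. The objective is nonconcave, and its gradient vanishes near each of the $N!$ deterministic orderings. We consider objectives for which the effect of an adjacent swap has a product form, up to a bounded factor. They include cost-aware cascading bandits, discounted click models, and weighted completion time. We prove that, once a log barrier is placed on the choice of the first item, every approximate stationary point is nearly globally optimal. As a consequence, REINFORCE has regret $\tilde O(\mathrm{poly}(N)\sqrt T)$, and its $t$-th iterate is $\tilde O(\mathrm{poly}(N)/\sqrt t)$-optimal. The dependence on $T$ is optimal up to logarithmic factors, and neither bound involves a gap or the probability of reaching a position. These bounds assume that no item has negligible effect. Without that assumption, the regret is $\tilde O(\mathrm{poly}(N)T^{4/5})$. We also prove that, without the barrier, exact gradient ascent from the uniform policy needs exponentially many steps on a cost-aware cascading instance, under any weight-decay schedule.

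## 1 Introduction

Many decisions consist of choosing an order. A mobile device probes base stations until one accepts it, a search engine ranks documents, and a machine sequences jobs. Cost-aware cascading bandits (CCB) [Zhou et al., 2018] model the first example. Each of $L$ options succeeds with probability $\theta_i$ and has expected cost $c_i$, and testing ends at the first success.

Tamakoshi and Ito [2026] identify the loss from misordering as the central difficulty of CCB. Their analysis of the CC-UCB algorithm rests on one identity for the expected reward $\mu$:

$$\mu\big(I_1\|(i,j)\|I_2\big)-\mu\big(I_1\|(j,i)\|I_2\big)=\Big(\prod_{l\in I_1}(1-\theta_l)\Big)(\theta_ic_j-\theta_jc_i), \tag{1}$$

where $\|$ denotes concatenation. CC-UCB is designed around this identity. It observes every test, estimates $\theta_i$ and $c_i$, and sorts by an optimistic ratio.

A common practical method uses no such knowledge. It samples rankings from a Plackett–Luce (PL) policy and updates the scores by REINFORCE [Williams, 1992, Singh and Joachims, 2019, Oosterhuis, 2021, Oosterhuis et al., 2026]. We know of no polynomial-time guarantee of global optimality for this method. Viewed as a Markov decision process, an ordering problem has $2^N$ states that share only $N$ parameters, so tabular policy gradient theory does not apply. Moreover, a nearly deterministic ranking needs scores spread over a range of order at least $N$. The direct gradient signal between two misordered items can then be exponentially small.

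In this work, we show that a swap identity like (1) suffices for this method to succeed, provided that one regularization term is added. Every approximate stationary point of the regularized objective is nearly optimal (Theorem 1). The resulting algorithm, LB-REINFORCE, has $\tilde O(\sqrt T)$ regret from scalar rewards alone (Theorem 2). To our knowledge, this gap-free rate is new for ordinary softmax stochastic gradient updates even in multi-armed bandits (MAB) with more than two arms. We then remove our assumption on the items (Theorem 3) and show that the regularizer cannot be dropped (Theorem 4). Table 1 summarizes the results.

**Table 1:** Guarantees for ordering problems and softmax policy gradient.

| Paper | Method | Setting | Guarantee |
|---|---|---|---|
| Tamakoshi and Ito [2026] | CC-UCB | CCB, every test observed | $\tilde O(L\sqrt T)$ |
| Zhang et al. [2021] | REINFORCE, log barrier | tabular | $\tilde O(T^{5/6})$, polynomial in the number of states |
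| Mei et al. [2024] | REINFORCE | MAB | almost sure convergence |
| Lattimore [2026b] | REINFORCE | MAB | polylogarithmic regret, step size tuned to the gap |
| This work | LB-REINFORCE | orderings, Assumption 1 | $\tilde O(\mathrm{poly}(N)\sqrt T)$ (Th. 2) |
| This work | LB-REINFORCE | orderings | $\tilde O(\mathrm{poly}(N)T^{4/5})$ (Th. 3) |
| This work | exact gradient, no barrier | CCB | $e^{\Omega(L)}$ steps needed (Th. 4) |

To obtain these results, we write the gradient as a sum of pairwise forces, each of which raises the better item and lowers the worse one. Two facts follow. First, a maximum principle detects a misordering even when the two scores are far apart. Second, the curvature of the objective is bounded by a multiple of its gradient, which permits step sizes large enough for the rate $\sqrt T$.

## 2 Related Literature

Cascading bandits [Kveton et al., 2015] and online learning to rank [Lattimore et al., 2018, Gauthier et al., 2021] are usually solved with confidence bounds built from item-level feedback. For the related Pandora's box problem with $n$ boxes, Liu et al. [2025] obtain $\tilde O(\sqrt{nT})$ regret with such feedback, and Gatmiry et al. [2024] obtain $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret from scalar rewards. Benadè et al. [2026] convert local search into bandit algorithms, with an application to scheduling. None of these methods is a policy gradient method.

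For tabular softmax policies, Agarwal et al. [2021] showed that a log barrier makes approximate stationary points nearly optimal. We borrow their barrier and their notion of stationarity. Their proof uses a separate parameter for each state–action pair, and their bound contains a distribution mismatch coefficient. Stochastic versions have regret $\tilde O(T^{5/6})$ [Zhang et al., 2021] and sample complexity $\tilde O(\varepsilon^{-6})$ [Yuan et al., 2022]. Cesani et al. [2026] study the barrier in MAB. Without regularization, convergence can take exponential time [Li et al., 2023]. For structured policy classes, Bhandari and Russo [2024] rely on conditions such as closure under policy improvement, which we do not use.

In MAB, exact gradient ascent from the uniform policy converges in polynomial time [Mei et al., 2020], and the stochastic method converges for every constant step size [Mei et al., 2024]. Finite-time regret is studied by Baudry et al. [2025], Lattimore [2026a,b], and Jia and Ouyang [2026]. The idea of bounding curvature by the gradient is due to Mei et al. [2021]; we extend it to rankings. PL averages also appear in game theory as weighted Shapley values, whose dependence on the weights was studied by Monderer et al. [1992].

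## 3 Problem Setting

There are $N\ge2$ items. At round $t$, the learner selects a permutation $\sigma_t$ and observes only a reward $r_t\in[-1,1]$. Given $\sigma_t$ and the past, its mean is $f(\sigma_t)$, where $f$ is unknown. With $f^*:=\max_\sigma f(\sigma)$, the regret is

$$R_T:=\mathbb E\Big[\sum_{t=1}^T\big(f^*-f(\sigma_t)\big)\Big].$$

We write $x_+:=\max\{x,0\}$ and $x\vee y:=\max\{x,y\}$.

**Definition 1 (Indexed objective).** Let $\Gamma\ge1$. The objective $f$ is *$\Gamma$-indexed* if there are indices $q_i\in[0,1]$, masses $m_i\in[0,1]$, and a function $\omega:2^{[N]}\to[0,1]$, nonincreasing under inclusion, with the following property. Whenever $\sigma=I_1\|(i,j)\|I_2$ and $\sigma'=I_1\|(j,i)\|I_2$,

$$f(\sigma)-f(\sigma')=\chi\,\omega(I_1)\,m_im_j\,(q_i-q_j) \tag{2}$$

for some $\chi\in[1/\Gamma,1]$ that may depend on $\{\sigma,\sigma'\}$.

Every permutation that sorts the indices in descending order is then optimal. The learner knows none of $q$, $m$, $\omega$, and $\chi$. The first four examples below have $\Gamma=1$.

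- **CCB.** Add a stop item with $\theta=c=1$, so that $N=L+1$, and play the options that precede it. Let $f=\mu/(2N)$. By (1), we may take $m_i=(\theta_i+c_i)/2$, $q_i=\theta_i/(\theta_i+c_i)$ with $0/0:=0$, and $\omega(S)=\frac2N\prod_{l\in S}(1-\theta_l)$. The regret in the original units is $2NR_T$.
- **MAB.** Take $f(\sigma)=q_{\sigma(1)}$, $m_i=1$, and $\omega(S)=\mathbf 1\{S=\varnothing\}$.
- **Click models.** Let $(d_k)_{k\ge1}$ be a convex nonincreasing sequence in $[0,1]$, and let $f(\sigma)=\sum_kd_kq_{\sigma(k)}\prod_{l<k}(1-q_{\sigma(l)})$. Take $m_i=1$ and $\omega(S)=(d_{|S|+1}-d_{|S|+2})\prod_{l\in S}(1-q_l)$. The choice $d_k=1/k$ gives expected reciprocal rank. The choice $d_k=(K+1-k)_+/K$ averages the top-$k$ click probabilities over $k\le K$, so the usual cascading regret is at most $KR_T$. Deleting the products and dividing by $N$ gives discounted cumulative gain.
- **Scheduling** [Smith, 1956]. Jobs have weights $\theta_i\in[0,1]$ and processing times in $[0,1]$ with means $c_i$. Let $-N^2f$ be the expected total weighted completion time. Take $m$ and $q$ as in CCB and $\omega\equiv4/N^2$.
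- **Arbitrary strict exchange objectives.** Suppose that $f$ takes values in $[0,1]$ and that every adjacent swap toward a hidden order gains at least $\Delta$. Then $f/N$ is $(N/\Delta)$-indexed, with $m_i=1$, $\omega\equiv1$, and indices spaced $1/N$ apart.

Some restriction on the size of swap effects is necessary. For the indicator of a hidden permutation, no swap toward that permutation is harmful, yet every learner needs $\Omega(N!)$ rounds to find it.

## 4 Analysis of LB-REINFORCE

For scores $z\in\mathbb R^N$, let $w_i:=e^{z_i}/\sum_je^{z_j}$. The PL policy [Luce, 1959, Plackett, 1975] and its value are

$$\pi_z(\sigma):=\prod_{k=1}^N\frac{w_{\sigma(k)}}{W_k},\qquad W_k:=\sum_{l\ge k}w_{\sigma(l)},\qquad V(z):=\sum_\sigma\pi_z(\sigma)f(\sigma).$$

Define the barrier and the regularized loss by

$$\Psi(z):=\sum_{i=1}^N\log\frac1{Nw_i},\qquad J_\lambda(z):=f^*-V(z)+\lambda\Psi(z).$$

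We have $\Psi\ge0$, $\Psi(0)=0$, and $\nabla\Psi=Nw-\mathbf 1$. In particular, $f^*-V\le J_\lambda$.

**Definition 2 (Stationary point).** The vector $z$ is *$\lambda$-stationary* if $\|\nabla J_\lambda(z)\|_\infty\le\lambda/2$.

### 4.1 Main Algorithmic Components

Log-barrier REINFORCE (Algorithm 1) starts from $z_1=0$, draws $\sigma_t\sim\pi_{z_t}$, and updates

$$z_{t+1}=z_t+\eta_t\xi_t,\qquad \xi_t:=r_t\nabla\log\pi_{z_t}(\sigma_t)+\lambda_t\big(\mathbf 1-Nw(z_t)\big).$$

Its two parameters $\kappa$ and $\alpha$ determine the schedule

$$\lambda_t:=\Big(1+\frac{t-1}{\kappa}\Big)^{-\alpha},\qquad \eta_t:=\frac{\lambda_t}{2^{10}N^5}. \tag{3}$$

The algorithm stores only the scores and uses one sample per update. It needs no importance weights or preconditioner.

### 4.2 Assumption and Theoretical Guarantees

Throughout, $f$ is $\Gamma$-indexed for a known $\Gamma$.

**Assumption 1.** *All masses satisfy $m_i\ge\epsilon$ for a known $\epsilon>0$.*

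For CCB, this means $\theta_i+c_i\ge2\epsilon$. It follows from the cost lower bound required by CC-UCB, and it allows both zero-cost and sure-success options.

**Theorem 1.** *Let $\lambda\in(0,1]$ and let $z$ be $\lambda$-stationary. Then*

$$J_\lambda(z)\le29\,\Gamma N^{7/2}\sqrt\lambda. \tag{4}$$

*Under Assumption 1, we also have*

$$J_\lambda(z)\le\Big(\frac{3840\,\Gamma^2N^6}{\epsilon^2}+N^2\log\frac{4N}\lambda\Big)\lambda. \tag{5}$$

**Theorem 2.** *Let Assumption 1 hold and let $\delta\in(0,1)$. Set $M:=3840\,\Gamma^2N^6/\epsilon^2+N^2\log(4NT/\delta)$, $\kappa:=2^{14}N^5M$, and $\alpha:=1/2$. With probability at least $1-\delta$,*

$$f^*-V(z_t)\le\frac{2^9N^{5/2}M^{3/2}}{\sqrt t}\qquad\text{for all }t\le T.$$

*In particular, $\delta=1/T$ gives $R_T=\tilde O(\Gamma^3\epsilon^{-3}N^{23/2}\sqrt T)$.*

Since MAB is a special case, the exponent of $T$ cannot be improved by any algorithm [Auer et al., 1995].

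**Proof sketch.** Appendices B–D contain the full proofs. There are three steps.

*Pairwise forces.* We show that $\partial_aV=\sum_bA_{ab}(q_a-q_b)$ with symmetric $A_{ab}\ge0$. At a stationary point, the total downward force on any item is $O(N\lambda)$. Up to a factor $O(\Gamma)$, the coefficient $A_{ab}$ equals $m_am_bw_aw_bG(w_a\vee w_b)$ for a single function $G$.

*Maximum principle.* Suppose that an item better than $j$ has a far lower score than $j$. Let $b$ be the best item with such a low score. The barrier pushes $b$ up, so still better items must hold it down, and these cannot have low scores. When their force on $b$ is compared with that of $j$, the tiny factor $m_bw_b$ cancels. It follows that the same items push $j$ down with a force comparable to the loss caused by $j$. That force is $O(N\lambda)$. We sum the losses with the suffix-sorting decomposition of Tamakoshi and Ito [2026].

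*Tracking.* Near a stationary point, the curvature of $J_\lambda$ is $O(\lambda)$, ignoring polynomial factors. A step size of order $\lambda$ therefore lowers $J_\lambda$ by order $\lambda^3$ in expectation at every nonstationary point. This keeps pace with the target $\tilde O(\lambda_t)$ when $\lambda_t\approx t^{-1/2}$.

## 5 Removing the Mass Lower Bound

Bound (4) holds for arbitrary masses. Lowering the barrier more slowly therefore gives a guarantee for every CCB instance, with parameters that depend only on $L$, $T$, and $\delta$.

**Theorem 3.** *Set $M:=29\,\Gamma N^{7/2}+\log(T/\delta)$, $\kappa:=2^{14}N^5M$, and $\alpha:=2/5$. With probability at least $1-\delta$,*

$$f^*-V(z_t)\le28\,NM^{6/5}\,t^{-1/5}\qquad\text{for all }t\le T.$$

*In particular, $\delta=1/T$ gives $R_T=\tilde O(\Gamma^{6/5}N^{26/5}T^{4/5})$.*

**Proof sketch.** The target is now of order $\sqrt{\lambda_t}$. It falls by order $\sqrt{\lambda_t}/t$ per round, which matches the drift $\lambda_t^3$ when $\lambda_t\approx t^{-2/5}$. See Appendix D.

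## 6 Lower Bound Without the Barrier

In contrast to MAB, starting from the uniform policy does not protect exact gradient ascent in CCB.

**Theorem 4.** *For every $L\ge17$, there is a CCB instance with $L$ options that satisfies Assumption 1 with $\epsilon=1/200$ and has the following property. Let $\mu(z)$ be the expected net reward of $\pi_z$ and $\mu^*$ the optimal reward. Let $z_1=0$ and $z_{t+1}=\rho_t(z_t+\eta_t\nabla\mu(z_t))$, with arbitrary $\eta_t,\rho_t\in[0,1]$. Then $\mu^*-\mu(z_t)\ge1/400$ for all $t\le e^{(L-1)/2}/(L-1)$.*

As in a stochastic example of Lattimore [2026a], the instance has two good options and many poor ones.

*Proof.* Option 1 has success probability $\theta:=1/100$ and zero cost. Option 2 always succeeds and costs $1/2$. The other $n:=L-1$ items, including the stop item, always succeed and cost $1$.

The scores always sum to zero, and the last $n$ remain equal by symmetry. Write them as $a$, $b$, and $-(a+b)/n$. Set

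$$v:=e^{-(a+b)/n},\qquad y:=\frac{nv}{e^b+nv},\qquad p:=\frac{e^a}{e^a+e^b+nv}.$$

Option 1 comes first with probability $p$. Independently, the first of the other items costs $1$ with probability $y$. Hence $\mu=1-\frac{1+y}2(1-\theta p)$ and $\mu^*-\mu\ge\theta(1-p)/2$. Differentiating with respect to the first two scores gives

$$\partial_1\mu=\tfrac{1+y}2\,\theta p(1-p),\qquad \partial_2\mu=(1-y)\Big(\tfrac y2(1-\theta p)-\partial_1\mu\Big).$$

Let $\varphi(b):=\frac12(b/n+1-e^{-b})$. We prove by induction that, for $t\le e^{n/2}/n$,

$$b_t\ge0,\qquad 0\le a_t\le\varphi(b_t),\qquad e^{b_t}\le nt.$$

These conditions hold at $t=1$. They imply $a\le1$, $b\le n/2$, and $v\in[e^{-1},1]$. Thus $p\le8y/n\le1/2$, which gives the claimed gap. They also imply

$$\tfrac14y(1-y)\le\partial_2\mu\le\min\{\tfrac18,\tfrac n2e^{-b}\}.$$

Since $1/(1-y)\le1+ne^{-b}$,

$$0\le\partial_1\mu\le\frac{8\theta y}n\le64\theta\,\varphi'(b)\,\partial_2\mu.$$

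A gradient step raises $b$ by at most $1/8$. Over that interval, $\varphi'$ is at least $e^{-1/8}\varphi'(b)\ge64\theta\varphi'(b)$, so the step preserves $0\le a\le\varphi(b)$. It raises $e^b$ by at most $2e^b\partial_2\mu\le n$. Multiplication by $\rho_t$ preserves all three conditions because $\varphi$ is concave and $\varphi(0)=0$. □

## 7 Limitations

First, the powers of $N$ are large, and we have not optimized them. When the CCB model is known and every test is observed, CC-UCB has a much better dependence on $L$.

Second, the schedule in Theorem 2 requires $\Gamma$ and $\epsilon$. We do not know whether the exponent $4/5$ in Theorem 3 is tight, and we prove no logarithmic problem-dependent bound.

Third, each item has its own score. Scores computed from shared features and items with several stages are outside the analysis.

Finally, Theorem 4 concerns exact gradients, and we report no experiments.

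## 8 Conclusion

The swap identity behind cost-aware cascading bandits also governs the landscape of Plackett–Luce policies. A barrier on the first choice makes every approximate stationary point nearly optimal, and REINFORCE then attains square-root regret with polynomial dependence on the number of items. Without the barrier, even exact gradient ascent can take exponential time.

## A Algorithm

**Algorithm 1** LB-REINFORCE

**Require:** $\kappa,\alpha$. Set $z_1\leftarrow0$. For $t=1,\dots,T$:

1. Compute $w=w(z_t)$, and compute $\lambda_t,\eta_t$ from (3).
2. Draw $\sigma\sim\pi_{z_t}$, play it, and observe $r_t$.
3. Compute $s_t\leftarrow\sum_{k=1}^{N-1}\big(e_{\sigma(k)}-\sum_{l\ge k}\frac{w_{\sigma(l)}}{W_k}e_{\sigma(l)}\big)$, where $e_i$ is the $i$-th unit vector.
4. Set $z_{t+1}\leftarrow z_t+\eta_t\big(r_ts_t+\lambda_t(\mathbf 1-Nw)\big)$.

Here $s_t=\nabla\log\pi_{z_t}(\sigma)$. The first $k\le N-1$ terms in step 3 sum to a $0/1$ vector with $k$ ones, minus a nonnegative vector of sum $k$. The squared norm of this sum is at most $k+k^2\le N^2$. Also $\|\mathbf 1-Nw\|_2\le N$. Writing $\mathbb E_t$ for expectation given the history before round $t$, we obtain

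$$\mathbb E_t[\xi_t]=-\nabla J_{\lambda_t}(z_t),\qquad\|\xi_t\|_2\le2N. \tag{6}$$

The proofs use nothing else about $\xi_t$. If the round ends early, as at the first success in CCB, the sum in step 3 may be cut off there, because the omitted terms have conditional mean zero. For MAB, this gives the usual gradient bandit update plus the barrier term.

## B Auxiliary Lemmas

Fix $z$ and write $F:=\nabla V(z)$. Adding a constant to all scores does not change $V$, so $\sum_aF_a=0$.

We use the standard clock representation of PL. Let $\tau_i$ be independent exponential variables with rates $w_i$. Their increasing order $\sigma$ has law $\pi_z$. Given $\sigma$, the successive waiting times are exponential with rates $W_1,\dots,W_N$, so

$$\mathbb E[\tau_{\sigma(k)}\mid\sigma]=H_k:=\sum_{l\le k}1/W_l.$$

Let $S_j:=\{l:\tau_l<\tau_j\}$. For $U\subseteq[N]$, define

$$\Omega_U(x):=\mathbb E\big[\omega(\{l\notin U:\tau_l<x\})\big],\qquad \Omega:=\Omega_\varnothing,\qquad G(u):=\int_0^\infty xe^{-ux}\Omega(x)\,dx.$$

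Each $\Omega_U$ is nonincreasing with values in $[0,1]$. Monotonicity of $\omega$ gives $\Omega\le\Omega_U$. Restricting to the event that no clock in $U$ has rung gives $\Omega(x)\ge e^{-w(U)x}\Omega_U(x)$, where $w(U):=\sum_{l\in U}w_l$. Consequently,

$$e^{-2w(U)x}\,\Omega_U(2x)\le e^{-w(U)x}\,\Omega(x). \tag{7}$$

The function $G$ is nonincreasing. Substituting $x\mapsto sx$ and using $\Omega(sx)\le\Omega(x)$ shows that

$$G(u/s)\le s^2G(u)\qquad(s\ge1). \tag{8}$$

**Lemma 1 (Pairwise forces).** *There are $A_{ab}(z)=A_{ba}(z)\ge0$ such that $F_a=\sum_{b\ne a}A_{ab}(q_a-q_b)$ and the following hold.*

(a) $\frac1{4\Gamma}\,m_am_bw_aw_bG(w_a\vee w_b)\le A_{ab}\le4\,m_am_bw_aw_bG(w_a\vee w_b)$.

(b) $A_{ab}\le w_b/w_a$.

(c) *If $\|z'-z\|_\infty\le h$, then $e^{-2Nh}A_{ab}(z)\le A_{ab}(z')\le e^{2Nh}A_{ab}(z)$.*

*Proof.* Let $D_k(\sigma):=\pi_z(\sigma)W_{k+1}H_k$, with $H_0=W_{N+1}=0$. For $a=\sigma(k)$, we have $W_{k+1}=W_k-w_a$ and $W_k(H_k-H_{k-1})=1$. Therefore

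$$D_k(\sigma)-D_{k-1}(\sigma)=\pi_z(\sigma)(1-w_aH_k)=\partial_a\pi_z(\sigma).$$

Swapping positions $k$ and $k+1$ changes only $W_{k+1}$ among the sums $W_l$. This sum cancels in $D_k$, so the swap leaves $D_k$ unchanged. Pairing each permutation $\sigma$ with its swapped version $\sigma'$ gives

$$F_a=\sum_{b\ne a}\ \sum_{\sigma=I_1\|(a,b)\|I_2}D_{|I_1|+1}(\sigma)\big(f(\sigma)-f(\sigma')\big).$$

By (2), the claimed formula holds with the symmetric coefficients

$$A_{ab}:=m_am_b\sum_{\sigma=I_1\|(a,b)\|I_2}\chi\,\omega(I_1)D_{|I_1|+1}(\sigma).$$

The last factor of $\pi_z(\sigma)$ equals one, so $D_k$ is a sum of products of $N$ ratios of sums of weights. Each ratio changes by a factor of at most $e^{2h}$, which proves (c).

Let $K_{ab}$ be the last displayed sum with $\chi$ replaced by one, so that $m_am_bK_{ab}/\Gamma\le A_{ab}\le m_am_bK_{ab}$. For fixed $I_1$ and $k=|I_1|+1$, the sum of $\pi_z(\sigma)W_{k+1}$ over $I_2$ is $w_b$ times the probability that the order begins with $I_1\|(a)$. Given that event, $\tau_a$ has mean $H_k$. Hence

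$$K_{ab}=w_b\,\mathbb E\big[\tau_a\,\omega(S_a)\mathbf 1\{\tau_a<\tau_b\}\big]=w_aw_b\int_0^\infty xe^{-(w_a+w_b)x}\,\Omega_{\{a,b\}}(x)\,dx.$$

The integral is at most $(w_a+w_b)^{-2}$, which proves (b). It is at least $G(w_a+w_b)\ge G(w_a\vee w_b)/4$ by (8). Substituting $x\mapsto2x$ and applying (7) bounds it by $4G(w_a\vee w_b)$. This proves (a). □

**Lemma 2 (Downward force).** *For every $j$,*

$$\sum_{a\ne j}A_{aj}(q_a-q_j)_+\le\sum_b(-F_b)_+=\tfrac12\|F\|_1.$$

*Proof.* Let $U:=\{b:q_b\le q_j\}$. Forces within $U$ cancel, so

$$-\sum_{b\in U}F_b=\sum_{b\in U,\,a\notin U}A_{ab}(q_a-q_b).$$

Every term on the right is nonnegative. Keep those with $b=j$. The equality in the lemma follows from $\sum_bF_b=0$. □

**Lemma 3 (Decomposition).** *For $i\ne j$, let $Y_{ij}:=\mathbb E[\omega(S_j)\mathbf 1\{\tau_j<\tau_i\}]$. Then*

$$f^*-V(z)\le\sum_{i,j:\,q_i>q_j}m_im_j(q_i-q_j)Y_{ij}. \tag{9}$$

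*Moreover, with $u:=w_i\vee w_j$,*

$$Y_{ij}^2\le8w_j^2G(u),\qquad Y_{ij}\le10Nw_j\max_{a:\,w_a\ge u}w_aG(w_a). \tag{10}$$

*Proof.* Following Tamakoshi and Ito [2026], sort $\sigma$ one suffix at a time. For $k=N-1,\dots,1$, move $j=\sigma(k)$ past the items of larger index in the sorted suffix behind it. The prefix of each swap contains $S_j$, so passing $i$ gains at most $\omega(S_j)m_im_j(q_i-q_j)$. The final order is optimal. Taking expectations gives (9).

Let $P:=\int_0^\infty e^{-ux}\Omega(x)\,dx$. The substitution $x\mapsto2x$ and (7) give

$$Y_{ij}=w_j\int_0^\infty e^{-(w_i+w_j)x}\Omega_{\{i,j\}}(x)\,dx\le2w_jP.$$

If $0\le\psi\le1$, then $x\ge\int_0^x\psi$, so $\int x\psi\ge\frac12(\int\psi)^2$. Thus $P^2\le2G(u)$, which is the first bound in (10).

For the second bound, note that $\Omega$ is multilinear in the probabilities $1-e^{-w_ax}$. Differentiating and using $\omega\ge0$ gives

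$$-\Omega'(x)\le\sum_aw_ae^{-w_ax}\Omega_{\{a\}}(x).$$

Integration by parts, followed by the substitution $x\mapsto2x$ and (7), yields

$$P=uG(u)-\int_0^\infty xe^{-ux}\Omega'(x)\,dx\le uG(u)+4\sum_aw_aG(u\vee w_a).$$

Since $u$ is itself the weight of an item, the right-hand side is at most $5N\max_{a:w_a\ge u}w_aG(w_a)$. □

## C Proof of Theorem 1

Throughout this section, $z$ is $\lambda$-stationary. Equivalently,

$$|F_a-\lambda(Nw_a-1)|\le\lambda/2\qquad\text{for all }a. \tag{11}$$

**Lemma 4 (Maximum principle).** *Let $Q:=384\,\Gamma^2N^3\lambda$. For all $i,j$, with $u:=w_i\vee w_j$,*

$$m_j\min\{m_i,m_j\}\;w_j\,uG(u)\,(q_i-q_j)_+\le Q.$$

*Proof.* By (11), every $F_b$ is at least $-3\lambda/2$. Lemmas 2 and 1(a) therefore give

$$\sum_am_am_jw_aw_jG(w_a\vee w_j)(q_a-q_j)_+\le6\Gamma N\lambda. \tag{12}$$

Assume $q_i>q_j$, since otherwise there is nothing to prove. If $w_i\ge w_j/(2N)$, then $u\le2Nw_i$, and the term $a=i$ of (12) proves the claim.

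Otherwise, $u=w_j$ and $i$ belongs to $B:=\{b:w_b<w_j/(2N)\}$. Let $b$ have the largest index in $B$, so that $q_b\ge q_i>q_j$. Since $w_b<1/(2N)$, (11) gives $F_b<0$. In particular, $m_b>0$. All negative terms of $F_b$ come from items outside $B$, so

$$A_{bj}(q_i-q_j)\le A_{bj}(q_b-q_j)\le\sum_{a\notin B}A_{ab}(q_a-q_b)_+\le\sum_{a\notin B}A_{ab}(q_a-q_j)_+.$$

Every $a\notin B$, including $j$, has $w_a>w_b$. Apply Lemma 1(a) to both ends and cancel $m_bw_b$:

$$m_jw_jG(w_j)(q_i-q_j)\le16\Gamma\sum_{a\notin B}m_aw_aG(w_a)(q_a-q_j)_+.$$

For $a\notin B$, (8) gives $G(w_a)\le4N^2G(w_a\vee w_j)$. Multiplying by $m_jw_j$ and using (12), we conclude that

$$m_j^2w_j^2G(w_j)(q_i-q_j)\le64\Gamma N^2\cdot6\Gamma N\lambda=Q.\qquad\square$$

**Lemma 5 (Size of the barrier).** $\Psi(z)\le\frac12N^2\log(4N/\lambda)$.

*Proof.* Sort the weights as $w_{(1)}\ge\dots\ge w_{(N)}$. We claim that $w_{(k+1)}\ge\lambda w_{(k)}/(4N)$. This is clear if $w_{(k+1)}>1/(4N)$. Otherwise, let $B$ consist of the $N-k$ items of smallest weight. By (11), $F_b\le-\lambda/4$ on $B$. Forces within $B$ cancel, so Lemma 1(b) gives

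$$\frac{|B|\lambda}4\le-\sum_{b\in B}F_b\le\sum_{a\notin B,\,b\in B}A_{ab}\le N|B|\frac{w_{(k+1)}}{w_{(k)}}.$$

This proves the claim. Since $Nw_{(1)}\ge1$, we get $Nw_{(k)}\ge(\lambda/(4N))^{k-1}$. Summing the logarithms finishes the proof. □

*Proof of Theorem 1.* The sum (9) has at most $N^2/2$ terms. Fix one, and let $u=w_i\vee w_j$.

**Case 1: Arbitrary masses.** We have $m_i^2m_j^2\le m_j\min\{m_i,m_j\}$, $w_j\le u$, and $q_i-q_j\le1$. By (10) and Lemma 4, the square of the term is at most $8Q$. Hence

$$f^*-V(z)\le\tfrac12N^2\sqrt{8Q}\le28\,\Gamma N^{7/2}\sqrt\lambda.$$

Lemma 5 and $\log x\le\sqrt x$ give $\lambda\Psi(z)\le N^{5/2}\sqrt\lambda$. This proves (4).

**Case 2: Assumption 1.** Let $a$ attain the maximum in (10), so that $w_a\ge w_i\vee w_j$. Applying Lemma 4 to the pairs $(i,a)$ and $(a,j)$,

$$(q_i-q_j)w_jw_aG(w_a)\le(q_i-q_a)_+w_a^2G(w_a)+(q_a-q_j)_+w_jw_aG(w_a)\le\frac{2Q}{\epsilon^2}.$$

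The term is therefore at most $20NQ/\epsilon^2$, and $f^*-V(z)\le10N^3Q/\epsilon^2$. Together with Lemma 5, this proves (5). □

## D Proof of Theorems 2 and 3

**Lemma 6 (One step).** *Let $\lambda\in(0,1]$, $\eta=\lambda/(2^{10}N^5)$, and $\|\xi\|_2\le2N$. For any $z$, set $\bar g:=\|\nabla J_\lambda(z)\|_2\vee(\lambda/2)$. Then*

$$J_\lambda(z+\eta\xi)\le J_\lambda(z)+\eta\langle\nabla J_\lambda(z),\xi\rangle+\tfrac14\eta\bar g^2.$$

*Proof.* Since $F=-\nabla J_\lambda+\lambda(Nw-\mathbf 1)$, we have $\|F\|_1\le\sqrt N\bar g+2N\lambda\le5N\bar g$. Summing Lemma 2 over $j$ gives

$$\sum_a\sum_{b\ne a}A_{ab}|q_a-q_b|\le N\|F\|_1\le5N^2\bar g.$$

Let $h:=2N\eta$, so that $\|\eta\xi\|_2\le h$ and $2Nh\le1$. For $z'$ on the segment from $z$ to $z+\eta\xi$, Lemma 1(c) gives $|A_{ab}(z')-A_{ab}(z)|\le4NhA_{ab}(z)$. Hence

$$\|\nabla V(z')-\nabla V(z)\|_1\le20N^3h\bar g.$$

The first-order Taylor remainder of $V$ is thus at most $20N^3h^2\bar g$ in absolute value. The Hessian of $\Psi$ is $N(\operatorname{diag}(w)-ww^\top)$, whose norm is at most $N$. The remainder of $\lambda\Psi$ is therefore at most $\lambda Nh^2/2\le Nh^2\bar g$. The total is at most

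$$21N^3h^2\bar g=\tfrac{84}{1024}\,\eta\lambda\bar g\le\tfrac14\eta\bar g^2.\qquad\square$$

The next lemma is an exponential drift argument in the style of Hajek [1982].

**Lemma 7 (Tracking).** *Let $\gamma\in\{1,1/2\}$, $\alpha=1/(3-\gamma)$, $M\ge1\vee\log(T/\delta)$, and $\kappa=2^{14}N^5M$. Suppose that, for each $t\le T$, every $\lambda_t$-stationary point $z$ satisfies $J_{\lambda_t}(z)\le\zeta_t:=M\lambda_t^\gamma$. Then, with probability at least $1-\delta$, $J_{\lambda_t}(z_t)\le4\zeta_t$ for all $t\le T$.*

*Proof.* Write $X_t:=J_{\lambda_t}(z_t)$ and $g_t:=\|\nabla J_{\lambda_t}(z_t)\|_2$. Since $\lambda_t$ decreases and $\Psi\ge0$, we have $X_{t+1}\le J_{\lambda_t}(z_{t+1})$. Since $\alpha\gamma\le1/2$ and $\alpha\gamma+1=3\alpha$, convexity of $x\mapsto x^{-\alpha\gamma}$ gives

$$\zeta_t-\zeta_{t+1}\le\frac{M}{2\kappa}\lambda_t^3=\frac{\eta_t\lambda_t^2}{32}. \tag{13}$$

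Call round $t$ *flat* if $g_t\le\lambda_t/2$.

*Flat rounds.* Here $z_t$ is $\lambda_t$-stationary, so $X_t\le\zeta_t$. Using Lemma 6, $\lambda_t\le\zeta_t$, and (13),

$$X_{t+1}\le\zeta_t+\eta_t\big(N\lambda_t+\lambda_t^2/16\big)\le2\zeta_t\le3\zeta_{t+1}.$$

Also, $X_1\le2\le3\zeta_1$.

*Other rounds.* By (6), $\langle\nabla J_{\lambda_t}(z_t),\xi_t\rangle$ has conditional mean $-g_t^2$ and lies in $[-2Ng_t,2Ng_t]$. For $0<\beta\le1/(8N^2\eta_t)$, Lemma 6 and Hoeffding's lemma give

$$\log\mathbb E_t\big[e^{\beta(X_{t+1}-X_t)}\big]\le-\tfrac34\beta\eta_tg_t^2+2\beta^2\eta_t^2N^2g_t^2\le-\tfrac12\beta\eta_tg_t^2\le-4\beta(\zeta_t-\zeta_{t+1}).$$

The last step uses $g_t>\lambda_t/2$ and (13).

*Union bound.* Fix $s\le T$ and let $\beta_s:=1/(8N^2\eta_s)$. The step sizes decrease, so the preceding inequality holds with $\beta=\beta_s$ at every nonflat round $t\ge s$. Hence the process

$$\exp\big(\beta_s(X_t-4\zeta_t)\big),\qquad t\ge s,$$

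stopped at the first flat round from $s$ on, is a nonnegative supermartingale. On the event $X_s\le3\zeta_s$, its initial value is at most $e^{-\beta_s\zeta_s}\le e^{-M}\le\delta/T$. By Ville's inequality, the probability that $X_s\le3\zeta_s$ and the stopped process ever exceeds one is at most $\delta/T$.

Now suppose that $X_t>4\zeta_t$ for some $t\le T$. Let $s\le t$ be the smallest round such that none of $s,\dots,t-1$ is flat. Either $s=1$ or round $s-1$ is flat, so $X_s\le3\zeta_s$. The process started at $s$ exceeds one at time $t$. A union bound over $s$ completes the proof. □

*Proof of Theorems 2 and 3.* For Theorem 2, take $\gamma=1$. Since $\lambda_t\ge1/T$ for $t\le T$, (5) verifies the hypothesis of Lemma 7. For Theorem 3, take $\gamma=1/2$ and use (4).

In both cases, $1+(t-1)/\kappa\ge t/\kappa$. Thus, with probability at least $1-\delta$,

$$f^*-V(z_t)\le J_{\lambda_t}(z_t)\le4M\Big(\frac{2^{14}N^5M}{t}\Big)^{\alpha\gamma}\qquad\text{for all }t\le T.$$

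The exponent $\alpha\gamma$ equals $1/2$ and $1/5$, respectively, which gives the stated bounds on the iterates. Finally, $R_T=\sum_{t\le T}\mathbb E[f^*-V(z_t)]$. With $\delta=1/T$, the failure event contributes at most $2$, and summing over $t$ gives the regret bounds. □
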